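# The Slowest Modes of Learning Near the Optimal Point: Non-Linear Teacher-Student Networks at Every Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Couto, Mourão, Figueiredo and Ribeiro computed the Hessian spectrum at the optimum of a linear teacher-student network, and studied non-linear networks numerically. We solve their model for non-linear activations, with input dimension $d$ and any width $m$ between a multiple of $d$ and a fixed power of $d$. Our main result is the limit law of the smallest positive eigenvalue, which sets the final rate of learning. This eigenvalue is of order $m^{-3}$. It is determined by the weakest teacher neuron when $m\gg d$, and by the two weakest when $m\asymp d$. The result covers the error function, tanh, softplus, GELU and ReLU. We also count the eigenvalues at every scale between $m^{-3}$ and $m^{-1}$, and deduce that the linearized loss decays as $d\,(m/t)^{3/2}$, with an explicit constant, throughout $m\ll t\ll m^3$. Finally, we obtain the bulk law at all these widths and, at proportional width, the non-linear deformation of the linear spectrum.

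## 1 Introduction

The last stage of training a neural network is governed by the curvature of the loss at the minimum. Large Hessian eigenvalues limit the step size, and small ones decide how long training takes. The small ones are harder to study. Simulations confuse them with numerical zeros, and a limiting spectral density says nothing about the last few.

Couto et al. (2025) examined this problem for two-layer networks with a random teacher. For the identity activation, they showed that each positive eigenvalue is a scaled chi-square variable plus an eigenvalue of a Wishart matrix. For the quadratic and error function activations, they observed a bulk that drifts towards zero as the network grows, and left its description open.

We keep their two assumptions:

1. The student has the architecture of the teacher, and the inputs and teacher weights are Gaussian.
2. Training starts close enough to the teacher for the quadratic approximation of the loss to apply.

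We then ask:

- What replaces the linear spectrum for a non-linear activation, and how does it depend on the width?
- How small is the smallest positive eigenvalue, and how does the loss decay before that eigenvalue takes over?

**Related work.** The closest result on the bulk is due to Benigni and Paquette (2025). In their study of the neural tangent kernel, they found the limiting spectrum of the gradient covariance for $m\asymp d$, bounded output weights and a pseudo-Lipschitz derivative of the activation. They discovered that a classical convolution of two Marchenko-Pastur laws appears. Their law is explicit for output weights of constant modulus and for quadratic activations, and is otherwise described by its moments. The proportional case of our Theorem 2 is a closed formula for this law, extended to Gaussian output weights. Their work does not treat larger widths, eigenvalues of order one, or the smallest eigenvalue.

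Earlier, Pennington and Worah (2018) computed the Fisher spectrum of networks with many outputs. In 2026, Singh et al. studied how the data shape the spectrum of linear networks, and Kühn and Rosenow explained the near-zero bulk perturbatively, as broken symmetries of the linear network.

For the smallest eigenvalue, Zhong et al. (2017) proved lower bounds when the teacher neurons are linearly independent. Arjevani and Field (2020) and Safran et al. (2021) treated orthonormal ReLU teachers with unit output weights. These results require $m\le d$. We know of no earlier limit law for a random non-linear teacher.

Our proofs split the Hessian into low, critical and high polynomial degrees. This idea comes from work on random kernel matrices (Ghorbani et al., 2021; Lu and Yau, 2022; Dubova et al., 2023). In particular, Ghorbani et al. showed that tangent features fit low degrees and miss high ones, and we need a version of this fact. Our main technical task is to control blocks of the inverse Hessian, of size proportional to $d$, in operator norm.

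**Paper structure.** The next subsection fixes the model, and Section 2 recalls the learning equations. Section 3 states the results, of which Theorem 3 is the main one. Sections 4 and 5 apply them to particular activations, and Section 6 concludes. The proofs are in Appendices A to D.

### 1.1 Teacher-Student Setup

Both networks have the form
$$f_\theta(\mathbf x)=\sum_{j=1}^m a_j\,g(w_j\cdot \mathbf x),\qquad \mathbf x\sim N(0,I_d).$$
The teacher weights are independent, with $w_j\sim N(0,I_d/d)$ and $a_j=\xi_j/\sqrt m$, where $\xi_j\sim N(0,1)$. The activation $g$ is locally Lipschitz, with a polynomially bounded derivative.

We let $d\to\infty$ and assume that, for some integer $k\ge2$,
$$\frac m{d^{k-2}}\to\infty,\qquad \frac{k!\,m}{d^{k-1}}\to\gamma\in[0,\infty).\tag{1}$$
We call $k$ the *critical degree*. For $k=2$ we require $\gamma>0$ and write $\alpha=\gamma/2=\lim m/d$. Every sequence of widths between a positive multiple of $d$ and a fixed power of $d$ has a subsequence of this form.

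**Notation.** Let $\xi\sim N(0,1)$, and let $h_n$ be the orthonormal Hermite polynomials. Set
$$\mu_n=\mathbb E\,g(\xi)h_n(\xi),\qquad \nu_n=\mathbb E\,\xi g'(\xi)h_n(\xi)=n\mu_n+\sqrt{(n+1)(n+2)}\,\mu_{n+2},$$
$$c=k\mu_k^2,\qquad \beta=\sum_{n>k}n\mu_n^2,\qquad \zeta=\sum_{n\ge2}\mu_n^2 .$$
Write $w_j=r_j\omega_j$ with $|\omega_j|=1$.

For an integrable variable $Y\ge0$, let $\mathsf P_{\alpha,Y}$ be the limiting spectral law of $\sum_{j\le m}Y_j\omega_j\omega_j^T$, where $m/d\to\alpha$ and the $Y_j$ are independent copies of $Y$ (Marchenko and Pastur, 1967). The ordinary Marchenko-Pastur law, including any atom at zero, is $\mathsf P_\alpha=\mathsf P_{\alpha,1}$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Limits of random quantities, and the symbols $o$ and $O$, are in probability. Convergence in distribution is written $\Rightarrow$. Constants $C$ do not depend on $d$.

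## 2 Hessian and Learning Equations

The loss is $\mathcal L(\theta)=\frac12\mathbb E_{\mathbf x}(f_\theta-f_{\theta^\star})^2$. The residual vanishes at the teacher, so the Hessian there is $H=\mathbb E_{\mathbf x}[\nabla f\,\nabla f^T]$.

To separate the two layers, attach to neuron $j$ the map from $\mathbb R^{d+1}$ to Gaussian $L^2$ given by
$$\Psi_j(u,b)=g'(w_j\cdot\mathbf x)\,(u\cdot\mathbf x)+b\,g(w_j\cdot\mathbf x).$$
With $\Psi=[\Psi_1,\dots,\Psi_m]$, we have
$$H=\mathcal DG\mathcal D,\qquad G=\Psi^*\Psi,\qquad \mathcal D=\bigoplus_j\operatorname{diag}(a_jI_d,1).\tag{2}$$
The matrices $G$ and $\mathcal D$ are independent.

### 2.1 Learning Dynamics near the Optimal Point

Linearized gradient flow is $\delta\theta(t)=e^{-Ht}\delta\theta(0)$. As in Couto et al., we average the quadratic loss over $\delta\theta(0)\sim N(0,\sigma_0^2I)$ and obtain
$$\langle\mathcal L(t)\rangle=\frac{\sigma_0^2}2\operatorname{tr}\big(He^{-2Ht}\big).\tag{3}$$
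Its eventual exponential rate is $2\lambda_{\min}$, where $\lambda_{\min}$ is the smallest positive eigenvalue of $H$.

## 3 The Non-Linear Network

### 3.1 Eigenvalues of the Hessian at the Optimal Point

We begin at scale one, where the positive eigenvalues of the linear network lie.

**Theorem 1.** *Let $k=2$, and let $\lambda_\pm(x)$ be the roots of*
$$(\lambda-\mu_1^2)(\lambda-\zeta)=\mu_1^2x\lambda .$$
*For every continuous $\varphi$ with compact support in $(0,\infty)$,*
$$\frac1d\operatorname{tr}\varphi(H)\to\int\big[\varphi(\lambda_+(x))+\varphi(\lambda_-(x))\big]\,\mathsf P_\alpha(dx)+(\alpha-1)\varphi(\zeta).$$

For $g(z)=z$ the roots are $1+x$ and $0$. This is the law of Couto et al., whose chi-square term tends to one.

All but a vanishing fraction of the eigenvalues are much smaller.

**Theorem 2.** *For every $k\ge2$, the empirical spectral law of $mH$ converges weakly, in probability, to a deterministic law $\rho$. For $t>0$, put $Y_t=c\xi^2/(t+\beta\xi^2)$. If $k=2$, then*
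$$\int\log(t+\lambda)\,\rho(d\lambda)=\mathbb E\log(t+\beta\xi^2)+\frac1{2\alpha}\int\log(1+x)\,(\mathsf P_{\alpha,Y_t}*\mathsf P_{\alpha,Y_t})(dx).$$
*If $k\ge3$, then*
$$\int\frac{\rho(d\lambda)}{t+\lambda}=\mathbb E\frac1{t+(\beta+c\kappa_t)\xi^2},\qquad 1-\kappa_t=\gamma\,\mathbb E\frac{Y_t\kappa_t}{1+Y_t\kappa_t},$$
*where the second equation has a unique root $\kappa_t\in(0,1]$.*

In particular, $\langle\mathcal L(mt)\rangle/d\to\frac{\sigma_0^2}2\int\lambda e^{-2\lambda t}\rho(d\lambda)$ for fixed $t>0$.

### 3.2 The Smallest Eigenvalue

Call $g$ *admissible* if one of the following holds.

- **(N)** The sequences $(\mu_n)_{n>k}$ and $(\nu_n)_{n>k}$ are linearly independent, and $\mu_{k-1}=0$ implies $\mu_{k+1}=0$.
- **(H)** The activation is positively homogeneous, meaning $zg'(z)=\ell g(z)$ for a constant $\ell$, and $\beta>0$.

Sections 4 and 5 check that the usual activations are admissible for every $k$. We now define the function $\Theta(e_1,e_2)$, for $0<e_1\le e_2$, that appears in the limit.

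**Widths $m\gg d$ (the case $k\ge3$).** Let $\kappa\in(0,1]$ solve $1-\kappa=\gamma c\kappa/(\beta+c\kappa)$, and set
$$\tau_\perp=\beta+c\kappa,\qquad \tau_\parallel=\min_{b\in\mathbb R}\Big[\kappa(\nu_k+b\mu_k)^2+\sum_{n>k}(\nu_n+b\mu_n)^2\Big].$$
Under (H), set $\tau_\parallel=\infty$ instead. These numbers are the costs of rotating and of stretching one neuron when all other weights are free to compensate. Define
$$\Theta(e_1,e_2)=\min(\tau_\perp,\tau_\parallel)\,e_1^2 .$$

**Proportional widths (the case $k=2$).** Here all integrals and function norms refer to $\mathsf P_\alpha$. Put
$$q(x,x')=\frac\beta{\beta+c(x+x')},\qquad \tau_\perp(x)=\beta+c\int q(x,x')\,\mathsf P_\alpha(dx').$$
For $f,f_1,f_2\in L^2(\mathsf P_\alpha)$, $b\in\mathbb R$ and $s=\int f$, let
$$\begin{aligned}\mathcal Q_1(f,b)&=\beta(\|f\|^2-s^2)+\sum_{n>2}(s\nu_n+b\mu_n)^2+\iint q\,\big[\mu_2(f(x)+f(x')-2s)+s\nu_2+b\mu_2\big]^2,\\ \mathcal Q_2(f_1,f_2)&=\beta(\|f_1\|^2+\|f_2\|^2)+c\iint q\,\big[f_1(x)+f_2(x')\big]^2 .\end{aligned}$$
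The one-neuron and two-neuron costs are
$$\tau_1=\inf_{f\ne0,\,b}\frac{\mathcal Q_1(f,b)}{\|f\|^2},\qquad \tau_2(e_1,e_2)=\inf_{(f_1,f_2)\ne0}\frac{\mathcal Q_2(f_1,f_2)}{e_1^{-2}\|f_1\|^2+e_2^{-2}\|f_2\|^2}.$$
Under (H), the first infimum is restricted to $s=0$. Define
$$\Theta(e_1,e_2)=\min\{\tau_1e_1^2,\ \tau_2(e_1,e_2)\}.$$
If $\mu_2=0$, this reduces to
$$\Theta(e_1,e_2)=e_1^2\,\min\Big\{\beta,\ \min_b\sum_{n\ge2}(\nu_n+b\mu_n)^2\Big\},\tag{4}$$
with the second entry omitted under (H).

**Theorem 3.** *Assume (1), and let $g$ be admissible. Let $a_{(1)}\le a_{(2)}$ be the two smallest values of $|a_j|$. Then $\Theta$ is positive and*
$$\lambda_{\min}=(1+o(1))\,\Theta(a_{(1)},a_{(2)}).$$
*Consequently,*
$$m^3\lambda_{\min}\ \Rightarrow\ \frac\pi2\,\Theta(\Gamma_1,\Gamma_2),$$
*where $\Gamma_1<\Gamma_2$ are the first two points of a unit-rate Poisson process on $(0,\infty)$.*

The final rate of learning therefore remains random in the limit. For $m\gg d$ it is an explicit multiple of a squared exponential variable.

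### 3.3 Decay of the Loss

Let $\mathcal N(\lambda)$ count the eigenvalues of $H$ in $(0,\lambda]$. Put $\bar\tau=\tau_\perp$ if $k\ge3$, and $\bar\tau^{-1/2}=\int\tau_\perp(x)^{-1/2}\,\mathsf P_\alpha(dx)$ if $k=2$.

**Theorem 4.** *Assume (1), and let $g$ be admissible. For deterministic sequences with $m^{-3}\ll\lambda\ll m^{-1}$ and $m\ll t\ll m^3$,*
$$\mathcal N(\lambda)=(1+o(1))\,d\sqrt{\frac{2m^3\lambda}{\pi\bar\tau}},\qquad \langle\mathcal L(t)\rangle=(1+o(1))\,\frac{\sigma_0^2\,d}{16\sqrt{\bar\tau}}\Big(\frac mt\Big)^{3/2}.$$

A linear network converges exponentially on a time scale of order one. An admissible network follows a power law until times of order $m^3$, and the exponent depends on neither the activation nor the width.

### 3.4 Number of Effective Parameters

The rank of $H$ is, with high probability, $m(d+1)$ under (N) and $md$ under (H); see Appendix C. Theorem 4 refines this count for a finite training time. At time $m\ll t\ll m^3$, the directions with $0<\lambda\le1/t$ have not yet relaxed, and they form a fraction asymptotic to $\sqrt{2m/(\pi\bar\tau t)}$ of the parameters.

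## 4 Polynomial and ReLU Networks

For $g(z)=z+\epsilon z^2$ at proportional width, we have $\mu_1=1$, $\zeta=2\epsilon^2$, $c=4\epsilon^2$ and $\beta=0$. Theorem 1 gives the eigenvalues of order one. By Theorem 2, $\rho$ equals $\frac1{2\alpha}\mathsf P_{\alpha,c\xi^2}*\mathsf P_{\alpha,c\xi^2}$ on $(0,\infty)$, which is the structure found by Benigni and Paquette. This activation is not admissible. In general, a polynomial meets the independence condition in (N) exactly when it contains at least two monomials of degree above $k$.

ReLU satisfies (H) for every $k$. At proportional width, $c=\frac1{2\pi}$ and $\beta=\frac14-\frac1{2\pi}$, and the second weakest neuron does affect the limit. Indeed, the choice $f_1=1$, $f_2=-1$ gives $\Theta(e,e)=\beta e^2$. In contrast, $\Theta(e_1,e_2)>\beta e_1^2$ for $e_2>e_1$, because $q$ is bounded below on the support of $\mathsf P_\alpha$. The constant $\frac14-\frac1{2\pi}$ is the one known for orthonormal teachers (Arjevani and Field, 2020).

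## 5 Error Function Network

Every smooth non-polynomial $g$ meets the independence condition in (N). Otherwise $zg'-\ell g$ would be a polynomial for some $\ell$. For large $n$, the derivative $g^{(n)}$ would then be a multiple of $|z|^{\ell-n}$ on each half-line, and smoothness at zero would force $g^{(n)}=0$.

The other condition follows from $\sqrt{n!}\,\mu_n=\mathbb Eg^{(n)}(\xi)$. For the error function and tanh, $g'$ is even and has a positive Fourier transform, so $\mu_n\ne0$ exactly for odd $n$. For softplus and GELU the same reasoning applies to $g''$, so among $n\ge1$ the non-zero coefficients are $\mu_1$ and the even ones. All four activations satisfy (N) for every $k$.

Now take $g(z)=\operatorname{erf}(z/\sqrt2)$ and $k=2$. Gaussian integration gives
$$\mu_1=2\nu_1=\tfrac1{\sqrt\pi},\quad \mathbb Eg^2=\tfrac13,\quad \mathbb Eg'^2=\tfrac2{\pi\sqrt3},\quad \mathbb E\,\xi gg'=\tfrac1{\pi\sqrt3},\quad \mathbb E\,\xi^2g'^2=\tfrac2{3\pi\sqrt3}.$$
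Hence $\bar\tau=\beta=\frac1\pi\big(\frac2{\sqrt3}-1\big)$, and the second entry in (4) is the smaller one. For every $\alpha$,
$$m^3\lambda_{\min}\Rightarrow\frac12\Big[\frac2{3\sqrt3}-\frac14-\frac{(2-\sqrt3)^2}{4(\pi-3)}\Big]\Gamma_1^2\approx0.00407\,\Gamma_1^2 .$$

In Theorem 1 we have $\lambda_+\ge1/\pi$ and $\lambda_-\le\frac13-\frac1\pi$. The upper band therefore holds $(1+o(1))d$ eigenvalues. Couto et al. report $m$ eigenvalues in that band, and the two counts agree for the square networks they plot.

## 6 Conclusion and Future Work

For admissible activations, we have described the Hessian from its bulk down to its smallest positive eigenvalue, at every polynomial width that is at least proportional to $d$. The slow modes come from teacher neurons with small output weights. They produce a $t^{-3/2}$ decay of the loss, followed by exponential decay at a random rate of order $m^{-3}$.

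Theorems 3 and 4 do not cover polynomials of degree at most $k$, for which no higher degree keeps $G$ invertible. Our dynamical statements concern the linearized flow (3). It remains open how large $\sigma_0$ can be before the full gradient flow departs from it.

## A The Hessian Degree by Degree

Besides the Marchenko-Pastur theorem, we use three published results.

**(F1)** For independent positive semidefinite $N\times N$ matrices $Y_i$ (Tropp, 2016),
$$\mathbb E\Big\|\sum Y_i\Big\|\le2\Big\|\sum\mathbb EY_i\Big\|+C\log(2N)\,\mathbb E\max_i\|Y_i\|.$$

**(F2)** On polynomials of bounded degree in Gaussian variables, all $L^p$ norms with $1\le p<\infty$ are equivalent, with dimension-free constants (Janson, 1997, Chapter 5). Integrating out the radius gives the same statement for homogeneous polynomials on the sphere.

**(F3)** If $m/d\to\alpha$, all eigenvalues of $\sum_jw_jw_j^T$ lie within $o(1)$ of the support of $\mathsf P_\alpha$ (Bai and Yin, 1993). The same then holds for $\sum_j\omega_j\omega_j^T$.

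### A.1 Hermite components

With high probability, $|r_j-1|\le d^{-1/3}$ for all $j$. We clip each $r_j$ to this range, which preserves independence. The functions $g(rz)$, $g'(rz)$ and $zg'(rz)$ are continuous in $r$ as elements of Gaussian $L^2$. Hence $\Psi_j$ is bounded and lies within $o(1)$ of its value at $r_j=1$, uniformly in $j$.

Let $\Pi_n$ project onto Hermite polynomials of degree $n$. We identify its range isometrically with the symmetric $n$-tensors, through $h_n(\omega\cdot\mathbf x)\leftrightarrow\omega^{\otimes n}$. Let $P_n$ project onto the subspace $\mathcal H_n$ of traceless tensors, of dimension $D_n\sim d^n/n!$. The spaces $\mathcal H_n$ are pairwise inequivalent irreducible representations of $O(d)$.

For $n\ge1$, define $V_n(\omega)u=\sqrt n\operatorname{Sym}(\omega^{\otimes(n-1)}\otimes u)$. Then
$$V_n(\omega)^*V_n(\omega')=(\omega\cdot\omega')^{n-1}I+(n-1)(\omega\cdot\omega')^{n-2}\,\omega'\omega^T.\tag{5}$$
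Write the coordinates of neuron $j$ as $\eta=(u,b)$, with $u=v+s\omega_j$ and $v\perp\omega_j$. Let $\mu_n(r)$ and $\nu_n(r)$ be the Hermite coefficients of $g(rz)$ and $zg'(rz)$. Since $h_{n-1}(\omega\cdot\mathbf x)(v\cdot\mathbf x)$ corresponds to $V_n(\omega)v$,
$$\Pi_n\Psi_j=V_n(\omega_j)\Lambda_{nj},\qquad \Lambda_{nj}\eta=\frac{\sqrt n\,\mu_n(r_j)}{r_j}\,v+\frac{s\nu_n(r_j)+b\mu_n(r_j)}{\sqrt n}\,\omega_j.\tag{6}$$

The traceless part $T_n=P_nV_n$ satisfies
$$\|V_n-T_n\|\le Cd^{-1/2},\qquad \mathbb E\,T_n(\omega)T_n(\omega)^*=(1+o(1))\frac d{D_n}P_n.\tag{7}$$
To see this, let $\operatorname{Tr}$ contract two indices. On homogeneous polynomials it is a multiple of the Laplacian, and its adjoint is a multiple of multiplication by $|\mathbf x|^2$. The relation $[\Delta,|\mathbf x|^2]=2d+4\,\mathbf x\cdot\nabla$ gives $\operatorname{Tr}\operatorname{Tr}^*\succeq d/C$. Thus $\|(1-P_n)X\|\le Cd^{-1/2}\|\operatorname{Tr}X\|$ for symmetric $n$-tensors $X$, while $\|\operatorname{Tr}V_nu\|\le C|u|$. This proves the first claim. The second follows from Schur's lemma by taking traces.

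By (6), (7) and square summability of the Hermite coefficients,
$$\lim_{L\to\infty}\limsup_{d\to\infty}\max_j\Big\|\Big(1-\sum_{n\le L}P_n\Big)\Psi_j\Big\|=0.\tag{8}$$

### A.2 High degrees

Define $B=\bigoplus_jB_j$ by
$$\langle\eta,B_j\eta\rangle=\beta|v|^2+\sum_{n>k}(s\nu_n+b\mu_n)^2 .$$
Let $P=P_k$ if $k\ge3$, and $P=\Pi_2$ if $k=2$. Put
$$F=P\Psi,\qquad U_j=PV_k(\omega_j),\qquad G_0=B+F^*F.$$

**Lemma 1.** *We have $G=G_0+G_{\rm low}+G_{\rm err}$, where:*

- *$G_{\rm low}\succeq0$ has rank $O(d^{k-1})=o(md)$;*
- *$G_{\rm err}\succeq-o(1)$, and $\|\mathcal AG_{\rm err}\mathcal A\|_1=o(\operatorname{tr}\mathcal A^2)$ uniformly over diagonal matrices $\mathcal A$.*

*Proof.* Take $G_{\rm low}=\Psi^*\Pi_{<k}\Psi$ and $G_{\rm err}=\Psi^*(\Pi_{\ge k}-P)\Psi-B$. The diagonal blocks of $G_{\rm err}$ have norm $o(1)$. The trace norm bound therefore follows from the lower bound, which we prove by decoupling, as in Vershynin (2012).

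Fix $n>k$ and abbreviate $T^j=T_n(\omega_j)$. Since $n\ge3$, equations (1), (5) and (7) give
$$m\,\mathbb E\,T^jT^{j*}\preceq\frac Cd,\qquad \mathbb E\max_{i\ne j}\|T^{i*}T^j\|^2\le\frac{C\log d}d .$$
Split the neurons into sets $I$ and $I'$, and let $T^I=[T^i]_{i\in I}$. We apply (F1) three times.

1. Applied to $\sum_{i\in I}T^iT^{i*}$, it gives $\mathbb E\|T^I\|^2\le C\log d$.
2. Applied to $\sum_{i\in I}\bigoplus_{j\in I'}T^{j*}T^iT^{i*}T^j$, conditionally on the neurons in $I'$, it gives $\mathbb E\max_{j\in I'}\|T^{I*}T^j\|^2\le C(\log d)^2/d$.
3. Applied to $\sum_{j\in I'}T^{I*}T^jT^{j*}T^I$, conditionally on the neurons in $I$, it then gives $\mathbb E\|T^{I*}T^{I'}\|^2\le C(\log d)^3/d$.

The off-diagonal part of the block matrix $(T^{i*}T^j)$ is four times the average, over all splittings, of its restriction to $I\times I'$. Its norm is therefore $o(1)$.

By (6), $\Psi^*P_n\Psi$ is thus within $o(1)$ of the block diagonal form $\sum_j[n\mu_n^2|v_j|^2+(s_j\nu_n+b_j\mu_n)^2]$. Sum over $k<n\le L$, drop the remaining positive terms, and let $L\to\infty$. ∎

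### A.3 The critical degree

For $k=2$ we have $U_ju=(\omega_ju^T+u\omega_j^T)/\sqrt2$. On symmetric matrices $X$ this gives
$$\sum_jy_jU_jU_j^*X=\Omega X+X\Omega,\qquad \Omega=\sum_jy_j\omega_j\omega_j^T.\tag{9}$$
In particular $\|F\|=O(1)$. For larger $k$ we use a block version of the classical leave-one-out argument.

**Lemma 2.** *Let $k\ge3$. Let $L_i=y_i(I-\omega_i\omega_i^T)+y_i'\omega_i\omega_i^T$, with deterministic $y_i,y_i'\in[0,C]$, and suppose that the empirical law of the $y_i$ tends to that of $Y$. On $\mathcal H_k$, put $R=(I+\sum_iU_iL_iU_i^*)^{-1}$. Let $U=T_k(\omega)$ and $U'=T_k(\omega')$, for two further independent uniform directions. Then*
$$\mathbb E\|U^*RU'\|\to0,\qquad \mathbb E\big\|U^*RU-\kappa\big(I+(k-1)\omega\omega^T\big)\big\|\to0,$$
*where $\kappa\in(0,1]$ is the unique root of $1-\kappa=\gamma\,\mathbb E[Y\kappa/(1+Y\kappa)]$. The limits hold uniformly under deletion of a bounded number of summands.*

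*Proof.* Condition on $\omega$. For a fixed contraction $R'$ and a unit vector $u$, equation (7) shows that $N=U^*R'U_i$ satisfies
$$\mathbb E_{\omega_i}\|N\|_2^2\le Cd^{2-k},\qquad \mathbb E_{\omega_i}|N^*u|^2\le Cd^{1-k}.\tag{10}$$
With $U'$ in place of $U_i$, this proves the first limit.

Let $R_i$ be $R$ with summand $i$ removed, and put $N_i=U^*R_iU_i$ and $\Delta_i=U^*(R_i-R)U$. The Woodbury identity gives $0\preceq\Delta_i\preceq CN_iN_i^*$. Hence $u^T\Delta_i^2u\le C\|N_i\|_2^2\,|N_i^*u|^2$. By (10) and (F2),
$$\mathbb E_{\omega_i}\Delta_i^2\preceq Cd^{3-2k}I,\qquad \mathbb E\operatorname{tr}\Delta_i^4\le Cd^{8-4k}.$$

Reveal the directions one at a time, with conditional expectations $\mathbb E_i$. The martingale increments of $U^*RU$ are $X_i=-(\mathbb E_i-\mathbb E_{i-1})\Delta_i$. By Jensen's inequality, $\mathbb E_{i-1}X_i^2$ and $\mathbb E\operatorname{tr}X_i^4$ obey the same two bounds. Since $m\le Cd^{k-1}$, every partial sum $Z$ has $\mathbb E\operatorname{tr}Z^2\le Cd^{3-k}$.

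For symmetric matrices, expansion and Cauchy-Schwarz give
$$\operatorname{tr}(Z+X)^4\le\operatorname{tr}Z^4+4\operatorname{tr}Z^3X+8\operatorname{tr}Z^2X^2+3\operatorname{tr}X^4 .$$
Summing along the martingale, we obtain
$$\mathbb E\operatorname{tr}\big(U^*RU-U^*(\mathbb ER)U\big)^4\le C(d^{5-2k}+d^{7-3k})\to0.$$
By Schur's lemma, $\mathbb ER=\kappa_dI$. Also $U^*U=I+(k-1)\omega\omega^T+o(1)$. It remains to identify $\kappa_d$.

Removing one summand changes $\kappa_d$ by at most $d/D_k$. With $M_i=L_i^{1/2}U_i^*R_iU_iL_i^{1/2}$, the Woodbury identity gives
$$D_k-\operatorname{tr}R=\sum_i\operatorname{tr}M_i(I+M_i)^{-1}.$$
Apply the concentration bound to each $U_i^*R_iU_i$, and use $md/D_k\to\gamma$. This yields
$$1-\kappa_d=\gamma\,\mathbb E\frac{Y\kappa_d}{1+Y\kappa_d}+o(1).$$
The left side of the limiting equation is strictly decreasing and the right side is non-decreasing. Its root is therefore unique, and $\kappa_d\to\kappa$. ∎

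## B The Limiting Spectral Laws

### B.1 Proof of Theorem 1

Let $W$ be the matrix with rows $w_j^T$, and let $J(u,b)=\sum_ja_ju_j+W^Tb$ be the Jacobian of the linear network. We split $H=\sum_n\mathcal D\Psi^*\Pi_n\Psi\mathcal D$ by degree, and use $\max_j|a_j|\to0$.

- Degree zero has rank at most one.
- By (6), $\|\Pi_1\Psi\mathcal D-\mu_1J\|_2^2=o(d)$, while $\|J\|_2^2=O(d)$. Degree one thus equals $\mu_1^2J^*J$ up to trace norm $o(d)$.
- In degree two, the $u$-columns of $F\mathcal D$ have operator norm $o(1)$. The Gram matrix of its $b$-columns has entries $\mu_2(r_i)\mu_2(r_j)(\omega_i\cdot\omega_j)^2$. It equals $\mu_2^2I_m$ up to squared Frobenius norm $o(d)$, hence up to trace norm $o(d)$.
- By Lemma 1, the higher degrees equal $\mathcal DB\mathcal D$ up to trace norm $o(\operatorname{tr}\mathcal D^2)=o(d)$. This matrix is within $o(1)$ of $0\oplus(\zeta-\mu_2^2)I_m$.

So $H$ differs from $H_0=\mu_1^2J^*J+(0\oplus\zeta I_m)$ by terms of rank one, of trace norm $o(d)$, and of operator norm $o(1)$. Since $H_0$ has rank $O(d)$ and $\varphi$ vanishes near zero, $\operatorname{tr}\varphi(H)-\operatorname{tr}\varphi(H_0)=o(d)$.

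Put $\chi=|a|^2$. Let $\sqrt x>0$ be a singular value of $W$, with right and left singular vectors $p$ and $p'$. The vectors $(a\otimes p/|a|,0)$ and $(0,p')$ span an invariant plane, on which $H_0$ is
$$\begin{pmatrix}\mu_1^2\chi&\mu_1^2\sqrt{\chi x}\\ \mu_1^2\sqrt{\chi x}&\mu_1^2x+\zeta\end{pmatrix}.$$
The kernels of $W$ and $W^T$ give $(d-m)_+$ eigenvalues $\mu_1^2\chi$ and $(m-d)_+$ eigenvalues $\zeta$. All other eigenvalues vanish. The theorem follows from $\chi\to1$ and the Marchenko-Pastur theorem, since the roots at $x=0$ are $\mu_1^2$ and $\zeta$. ∎

### B.2 Proof of Theorem 2

Deleting the $m$ output coordinates does not affect the limit. First set $\xi_j$ to zero whenever $|\xi_j|>A$. By the rank inequality, this moves the spectral distribution function by at most $2\,\mathbb P(|\xi|>A)+o(1)$.

Let $\Xi=\bigoplus_j\xi_jI_d$ and $\mathbf U=[U_1,\dots,U_m]$. By Lemma 1 and (6), the remaining block of $mH$ equals
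$$M=\Xi(\beta I+c\,\mathbf U^*\mathbf U)\Xi$$
up to rank $o(md)$ and trace norm $o(md)$. It suffices to study $M$. Its normalized trace is bounded, so its spectral laws are tight. Put $y_j=y_j'=c\xi_j^2/(t+\beta\xi_j^2)$.

If $k\ge3$, the $j$-th diagonal block of $(t+M)^{-1}$ is
$$\big(t+\beta\xi_j^2+c\xi_j^2\,U_j^*R_jU_j\big)^{-1}.$$
Lemma 2, applied conditionally on the $\xi_j$, gives the stated transform.

If $k=2$, let $x_1,\dots,x_d$ be the eigenvalues of $\sum_jy_j\omega_j\omega_j^T$, which are $O(1)$. Sylvester's determinant identity and (9) give
$$\det(t+M)=\prod_j(t+\beta\xi_j^2)^d\prod_{l\le l'}(1+x_l+x_{l'}).$$
Take logarithms, divide by $md$, and apply the Marchenko-Pastur theorem.

Either transform determines the limit law $\rho_A$. By the rank inequality, $\rho_A$ converges as $A\to\infty$ to a law $\rho$, which is the limit for the untruncated matrix. The same inequality gives convergence of the truncated laws $\mathsf P_{\alpha,Y_t}$. All these laws have bounded means, so the logarithmic formula passes to the limit. The formula for $k\ge3$ does so by dominated convergence and uniqueness of $\kappa_t$. ∎

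## C The Cost of Moving a Few Neurons

From now on $g$ is admissible.

Under (H), $\Psi_j(s\omega_j,b)=(\ell s/r_j+b)\,g(w_j\cdot\mathbf x)$. In that case we delete every coordinate $s$, and replace the entry $1$ of $\mathcal D$ by $(1+\ell^2a_j^2/r_j^2)^{1/2}\ge1$. This leaves $\Psi\mathcal D^2\Psi^*$ unchanged, and hence also the positive spectrum of $H$. All formulas are then read with $s=0$, and test vectors $u_j$ are projected onto $\omega_j^\perp$.

In both cases $B\succeq2\delta I$ for a constant $\delta>0$. By Lemma 1, with high probability,
$$G\succeq(1-o(1))G_0\succeq\delta I.\tag{11}$$
This proves the rank statement of Section 3.4.

Fix $S=\{1,\dots,K\}$. A prime on a matrix denotes restriction to the neurons outside $S$. Let $Q$ project onto the orthogonal complement of the range of $\Psi'$. The Schur complements of $G$ and $G_0$ on $S$ are
$$\mathcal S=\Psi_S^*Q\Psi_S,\qquad \mathcal S_0=B_S+F_S^*RF_S,\qquad R=(I+F'B'^{-1}F'^*)^{-1},$$
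where $R$ acts on the range of $P$. Both complements are bounded. Schur complements are monotone, so (11) gives
$$\mathcal S\succeq\mathcal S_0-o(1).\tag{12}$$

### C.1 A matching upper bound

**Lemma 3.**

*(a) If $n<k$ and $(\mu_n,\nu_n)\ne(0,0)$, then $\operatorname{tr}P_nQ=o(D_n)$.*

*(b) If $n>k$, then $\operatorname{tr}P_n(1-Q)=o(D_n)$.*

*(c) $\|PQP-R\|_1=o(D_k)$.*

*Proof.* (a) If $n\ge1$ and $\mu_n\ne0$, let $\Phi_j$ be the restriction of $\Psi_j$ to $v$, and put $d_0=d-1$. Otherwise admissibility forces $n\le k-2$. We then restrict to $b$ if $\mu_n\ne0$ and to $s$ if $\mu_n=0$, and put $d_0=1$. The last choice does not arise under (H), where $\nu_n=\ell\mu_n$. In all cases $md_0/D_n\to\infty$.

The operator $\Sigma=\mathbb E\,\Phi_j\Phi_j^*$ commutes with $O(d)$. Hence $P_n\Sigma P_n=\sigma P_n$ with $\sigma\asymp d_0/D_n$, and $P_l\Sigma P_n=0$ for $l\ne n$. The operator $(1-\sum_lP_l)\Sigma P_n$ has trace norm $o(d_0)$ by (8). By Schur's lemma its $D_n$ singular values are equal, so its norm is $o(\sigma)$.

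Thus $\Sigma X=\sigma X+o(\sigma)$, uniformly over unit vectors $X\in\mathcal H_n$. The vector
$$\hat X=\frac1{(m-K)\sigma}\sum_{j\notin S}\Phi_j\Phi_j^*X$$
lies in the range of $\Psi'$. Its mean is $X+o(1)$, and its variance is at most $C/(m\sigma)\to0$. Therefore $\mathbb E\|QX\|^2\to0$. Sum over an orthonormal basis of $\mathcal H_n$.

(b) The rank of $1-Q$ is at most $m(d+1)=O(d^k)$.

(c) We have $P-PQP=F'G'^{-1}F'^*$ and $P-R=F'G_0'^{-1}F'^*$. Let $\tilde G=G_0'+G_{\rm err}'$, so that $\tilde G\succeq F'^*F'+\delta I$ with high probability. The contractions $F'G'^{-1}F'^*$ and $F'\tilde G^{-1}F'^*$ differ by rank $O(d^{k-1})$. Moreover,
$$F'(G_0'^{-1}-\tilde G^{-1})F'^*=(F'G_0'^{-1})\,G_{\rm err}'\,(\tilde G^{-1}F'^*).$$
The outer factors are bounded, and the middle one has trace norm $o(md)=o(D_k)$. ∎

**Lemma 4.** *Let $E$ be a $d\times d$ contraction that depends only on the neurons outside $S$. Let $\omega_0$ be an additional independent uniform direction, and let $i\in S\cup\{0\}$. If $\eta=(E\omega_i,b)$ is supported on one neuron $j\in S$, with $b$ fixed, then $(\mathcal S-\mathcal S_0)\eta\to0$. In particular, $\|\mathcal S-\mathcal S_0\|_2^2=o(d)$.*

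*Proof.* By (6), $X_n=P_n\Psi_j\eta$ is a combination, with bounded coefficients, of $P_n\omega_j^{\otimes n}$ and, for $n\ge1$, of $T_n(\omega_j)E\omega_i$. Condition on the neurons outside $S$. Each of these two vectors is within $o(1)$ of a vector whose second moment operator is at most $CP_n/D_n$:

- For the first vector, this is Schur's lemma.
- For the second with $i\ne j$, average over $\omega_i$ and use (7).
- For $i=j$, the second vector is $\sqrt n\,P_n\operatorname{Sym}\big[(I^{\otimes(n-1)}\otimes E)\,\omega_j^{\otimes n}\big]$. Replace $\omega_j^{\otimes n}$ by $P_n\omega_j^{\otimes n}$, at a cost $O(d^{-1/2})$.

Lemma 3 and Markov's inequality now give
$$QX_n\to0\ \ (n<k),\qquad (1-Q)X_n\to0\ \ (n>k),\qquad \langle X_k,(Q-R)X_k\rangle\to0.$$
If $\mu_n=\nu_n=0$, the first limit holds because $X_n\to0$. Using (8) and the orthogonality of the $X_n$,
$$\langle\eta,\mathcal S\eta\rangle=\langle X_k,RX_k\rangle+\sum_{n>k}\|X_n\|^2+o(1)=\langle\eta,\mathcal S_0\eta\rangle+o(1).$$
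By (12), $\mathcal S-\mathcal S_0$ is within $o(1)$ of a bounded positive semidefinite matrix. Hence $(\mathcal S-\mathcal S_0)\eta\to0$. For the last claim, take $E=I$, $b=0$ and $i=0$, and average over $\omega_0$. ∎

### C.2 Evaluation for $k\ge3$

By (6), $F'B'^{-1}F'^*=\sum_{i\notin S}U_iL_iU_i^*$, where $L_i=\Lambda_{ki}B_i^{-1}\Lambda_{ki}^*$. These matrices have the form required in Lemma 2, with $y_i=c/\beta+o(1)$. Conditioning on the radii, we obtain, uniformly in $\eta$,
$$\langle\eta,\mathcal S_0\eta\rangle=\sum_{j\in S}\Big[\tau_\perp|v_j|^2+\kappa(s_j\nu_k+b_j\mu_k)^2+\sum_{n>k}(s_j\nu_n+b_j\mu_n)^2\Big]+o(1)|\eta|^2.\tag{13}$$

### C.3 Evaluation for $k=2$

Let $\Omega=\sum_{i\notin S}\omega_i\omega_i^T$, and fix $\varepsilon>0$. Partition the support of $\mathsf P_\alpha$ into finitely many intervals of diameter at most $\varepsilon$ and masses $p_l>0$, with any atom as a cell of its own. Choose a point $x_l$ in each cell.

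By (F3), with high probability there are spectral projections $E_l$ of $\Omega$ that sum to the identity and satisfy
$$\frac{\operatorname{rank}E_l}d\to p_l,\qquad \|\Omega-\tilde\Omega\|\le2\varepsilon,\qquad\text{where }\tilde\Omega=\sum_lx_lE_l .$$
They depend only on the neurons outside $S$. Concentration on the sphere gives, for $j,j'\in S$,
$$\omega_j^TE_l\omega_{j'}\to p_l\delta_{jj'},\qquad \max_{i\notin S}|\omega_i^TE_l\omega_j|\to0.\tag{14}$$

Put $q_{ll'}=q(x_l,x_{l'})$ and $\tilde RX=\sum_{l,l'}q_{ll'}E_lXE_{l'}$. We first replace $R$ by $\tilde R$. The map $\mathcal WX=(\omega_i^TX\omega_i)_{i\notin S}$ satisfies $\|\mathcal W\|^2\le\|\Omega\|$. The matrices $L_i$ have the same form as in C.2, so (9) gives
$$R^{-1}-\tilde R^{-1}=\mathcal W^*\operatorname{diag}\big(2(y_i'-y_i)\big)\mathcal W+O(\varepsilon)+o(1).$$
For $j\in S$,
$$(\mathcal W\tilde RU_ju)_i=\sqrt2\sum_{l,l'}q_{ll'}(\omega_i^TE_l\omega_j)(\omega_i^TE_{l'}u).$$
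By (14) and $\|\Omega\|=O(1)$, we get $\|\mathcal W\tilde RU_j\|\to0$. The resolvent identity then gives $\|(R-\tilde R)U_j\|=O(\varepsilon)+o(1)$.

Next put $z_j=\Lambda_{2j}\eta_j$ and $X=F_S\eta=\sum_{j\in S}U_jz_j$. Direct expansion gives
$$\langle X,\tilde RX\rangle=\sum_{l,l'}q_{ll'}\sum_{i,j\in S}\Big[(\omega_i^TE_l\omega_j)(z_i^TE_{l'}z_j)+(\omega_i^TE_lz_j)(z_i^TE_{l'}\omega_j)\Big].\tag{15}$$
Decompose
$$u_j=\sum_{i\in S}f_{ji}(\tilde\Omega)\,\omega_i+u_j^\circ,$$
where the $f_{ji}$ are step functions on the cells and $u_j^\circ$ is orthogonal to every $E_l\omega_i$ with $i\in S$. By (14) and (6), up to errors $o(|\eta|^2)$ in the first identity and $o(|\eta|)$ in the others,
$$|u_j|^2=\sum_i\|f_{ji}\|^2+|u_j^\circ|^2,\qquad s_j=\int f_{jj},\qquad z_j=\sqrt2\,\mu_2(u_j-s_j\omega_j)+\frac{s_j\nu_2+b_j\mu_2}{\sqrt2}\,\omega_j .$$
Let $\tilde f_{ji}$ be the step functions in the corresponding decomposition of $z_j$. Up to $(O(\varepsilon)+o(1))|\eta|^2$, expression (15) equals
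$$\frac12\sum_{i,j}\iint q\,\big[\tilde f_{ji}(x)+\tilde f_{ij}(x')\big]^2+\sum_j\big\langle u_j^\circ,(\tau_\perp(\tilde\Omega)-\beta)u_j^\circ\big\rangle .$$
Adding $B_S$, we conclude that, uniformly in $\eta$,
$$\langle\eta,\mathcal S_0\eta\rangle=\sum_j\mathcal Q_1(f_{jj},b_j)+\sum_{i<j}\mathcal Q_2(f_{ij},f_{ji})+\sum_j\langle u_j^\circ,\tau_\perp(\tilde\Omega)u_j^\circ\rangle+(O(\varepsilon)+o(1))|\eta|^2.\tag{16}$$
The constant in $O(\varepsilon)$ does not depend on the partition.

## D The Small Eigenvalues

### D.1 Proof of Theorem 3

**A fixed number of neurons.** Fix $K\ge2$ and numbers $0<e_1\le\dots\le e_K$. We claim that
$$\Theta_K(e):=\min_\eta\frac{\langle\eta,\mathcal S\eta\rangle}{\sum_{j\le K}e_j^{-2}|u_j|^2}\ \to\ \Theta(e_1,e_2).\tag{17}$$
Since $\mathcal S_0\succeq2\delta I$, the errors in (12), (13) and (16) are relative errors.

For $k\ge3$, the lower bound follows from (12) and (13). For the upper bound, test on neuron 1 with $(\omega_0,0)$ and, under (N), with $(\omega_1,b)$ for the minimizing $b$. Lemma 4 applies to both vectors.

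For $k=2$, use (12) and (16). Numerator and denominator split into the same groups of variables, so their ratio is at least the smallest ratio within a group.

- A one-neuron group has ratio at least $\tau_1e_1^2$.
- A pair $i<j$ has ratio at least $\tau_2(e_i,e_j)\ge\tau_2(e_1,e_2)$.
- A remainder $u_j^\circ$ has ratio at least $e_1^2\min\tau_\perp$, where the minimum is over the support of $\mathsf P_\alpha$. This is at least $\tau_2(e_1,e_2)$, because $\mathcal Q_2(f,0)=\int\tau_\perp f^2$.

For the upper bound, take near-minimizers for $\tau_1$ or $\tau_2(e_1,e_2)$ and average them over the cells. The averages have the same means, and converge in $L^2$ as $\varepsilon\to0$. Use them as $f_{11}$, or as $(f_{12},f_{21})$. The resulting test vectors are fixed finite combinations of those in Lemma 4. Letting $d\to\infty$ and then $\varepsilon\to0$ proves (17).

Both sides of (17) are non-decreasing in each $e_j$ and homogeneous of degree two, so the convergence is locally uniform in $e$. By (11), $\Theta\ge\delta e_1^2$.

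**Reduction to the weakest neurons.** Relabel the neurons so that $|a_1|\le|a_2|\le\cdots$. This does not change the law of $G$ or its independence from $a$. Put $e_j=m^{3/2}|a_j|$. The density of $|\xi|$ at zero is $\sqrt{2/\pi}$, so
$$(e_1,\dots,e_{K+1})\Rightarrow\sqrt{\pi/2}\,(\Gamma_1,\dots,\Gamma_{K+1}).$$

Let $\mathcal E=m^{-3/2}\mathcal D^{-1}$, and let $\mathcal E_K$ keep only its entries on $u_1,\dots,u_K$. By (2) and the variational formula for the Schur complement,
$$(m^3\lambda_{\min})^{-1/2}=\|G^{-1/2}\mathcal E\|,\qquad \Theta_K(e)^{-1/2}=\|G^{-1/2}\mathcal E_K\|.$$
By (11), these differ by at most $\delta^{-1/2}\max(e_{K+1}^{-1},m^{-3/2})$. Let $d\to\infty$ and then $K\to\infty$. The limit in (17) does not depend on $K$, so $m^3\lambda_{\min}=(1+o(1))\,\Theta(e_1,e_2)$. Both assertions follow from the homogeneity and continuity of $\Theta$. ∎

### D.2 Proof of Theorem 4

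We work on the event $G\succeq\delta I$, which is invariant under permutations of the neurons. Let $\tau$ be the constant $\tau_\perp$ if $k\ge3$, and the variable $\tau_\perp(x)$ with $x\sim\mathsf P_\alpha$ if $k=2$.

**Blocks of the inverse.** Take $K=1$. By (13) or (16), together with Lemma 4, the spectral law of $\mathcal S$ tends to that of $\tau$. Since $(G^{-1})_{11}=\mathcal S^{-1}$, the spectral law of the $u_j$-block $Z_j$ of $G^{-1}$ tends to that of $1/\tau$. Also $\|G^{-1}\|_2^2\le Cmd$, so exchangeability gives
$$\mathbb E\big[\mathbf 1_{\{G\succeq\delta I\}}\|(G^{-1})_{ij}\|_2^2\big]\le Cd/m\qquad(i\ne j).\tag{18}$$

**Counting.** Put $n=\sqrt{m^3\lambda}$, so that $1\ll n\ll m$. Then $\mathcal N(\lambda)$ is the number of singular values of $G^{-1/2}\mathcal E$ that are at least one, where now $\mathcal E=\sqrt\lambda\,\mathcal D^{-1}$.

Fix a large $A$ and let $I=\{j:A^{-1}\le|a_j|/\sqrt\lambda\le A\}$. This set is independent of $G$. It has $(1+o(1))\sqrt{2/\pi}\,(A-A^{-1})\,n$ elements, and its values $|a_j|/\sqrt\lambda$ are asymptotically uniform on $[A^{-1},A]$.

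Let $\mathcal E_I$ keep only the entries on $u_j$ with $j\in I$. Then $\mathcal E-\mathcal E_I$ is the sum of a matrix of rank $O(dn/A)$ and a matrix of norm at most $A^{-1}+\sqrt\lambda$.

By (18), the off-diagonal blocks of $\mathcal E_IG^{-1}\mathcal E_I$ have total squared Frobenius norm $O_A(dn^2/m)=o(dn)$. By the Hoffman-Wielandt inequality, this matrix, restricted to the retained coordinates, has the same limiting spectral law as $\bigoplus_{j\in I}\lambda a_j^{-2}Z_j$. That is the law of $1/(\upsilon^2\tau)$, with $\upsilon$ uniform on $[A^{-1},A]$ and independent of $\tau$. Weyl's inequalities now give
$$\frac{\mathcal N(\lambda)}{dn}=\sqrt{2/\pi}\;\mathbb E\,\tau^{-1/2}+O(1/A)+o(1).$$
Letting $A\to\infty$ proves the first assertion.

**The loss.** Integration by parts in (3) gives
$$\langle\mathcal L(t)\rangle=\frac{\sigma_0^2}{2t}\int_0^\infty\mathcal N(x/t)\,(2x-1)e^{-2x}\,dx .$$
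By monotonicity, the counting formula holds uniformly for $x$ in compact subsets of $(0,\infty)$. For the remaining values of $x$, use $\mathcal DG\mathcal D\succeq\delta\mathcal D^2$. For every $\lambda>0$ it gives
$$\mathcal N(\lambda)\le d\,\#\{j:\delta a_j^2\le\lambda\}+m\,\mathbf 1_{\{\lambda\ge\delta\}},$$
and the right side has expectation at most $Cd\sqrt{m^3\lambda}$. The two tails of the integral are therefore negligible. Finally,
$$\sqrt{2/\pi}\int_0^\infty\sqrt x\,(2x-1)e^{-2x}\,dx=\frac18,$$
which gives the stated constant. ∎
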